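# More Machines Can Slow Down Local Stochastic Factored Gradient Descent in Pauli Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Local Stochastic Factored Gradient Descent (Local SFGD) can gain from parallelism on its standard benchmark, the Greenberger-Horne-Zeilinger (GHZ) state. Each of $M$ machines takes $h$ steps per round, and each step uses the exact expectation value of one uniformly random Pauli observable in dimension $d$. Let $K=d/h$ and $M=K^m$, with $h,K\to\infty$ and $m$ bounded. We count the rounds needed to halve the error from a worst-case warm start, while the server's iterate stays bounded. With the best step size in every round, this number is $K^{1-S(m)+o(1)}$, where

$$S(m)=\min\Big\{m,\ \max_{k\ge1}\frac{k-1/2-m}{3^k-1}\Big\}.$$

Thus the speedup is linear up to $K^{1/6}$ machines, and then *decreases*. For a constant step size and the mean squared error, there is no polynomial speedup at all. A separate server step size restores linear speedup up to $K$ machines.

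## I. Introduction

Certifying a quantum processor requires reconstructing the states it prepares. This task, Quantum State Tomography (QST), is expensive because an $n$-qubit state has dimension $d=2^n$. Even when a low-rank state is stored through a factor, $\rho=UU^\dagger$, the amount of data grows exponentially with $n$.

Kim, Toghani, Uribe and Kyrillidis [1] proposed Local SFGD to divide this work among $M$ machines. Each machine takes $h$ stochastic gradient steps on the factor, and a server averages the results. Their bound on the mean squared error contracts by $1-\eta\alpha$ per step, where $\eta$ is the step size and $\alpha$ is a curvature constant. The number of machines enters only through the noise floor.

We ask how far the contraction can be improved by adding machines. Averaging reduces variance, so more machines should permit a larger $\eta$. The analysis in [1] cannot decide this, because it assumes stochastic gradients with a uniformly bounded second moment. In QST they grow cubically, and we show that this growth determines the answer.

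Our results concern exact data and single-sample steps. Write $K=d/h$ and $M=K^m$. We prove the following.

- **Convergence.** Local SFGD converges locally, for every state, without a bounded-gradient assumption (Theorem 2).
- **A lower bound.** For large $h$ and $K$ and bounded $m$, we bound the progress made before the server's iterate leaves a ball of radius $K^\delta$, for a small $\delta>0$. Step sizes may be chosen adaptively in each round. The bound covers the GHZ state, and every state of bounded rank when $h=d^{o(1)}$ (Theorem 4).
- **No speedup in mean square.** In the same setting, a constant step size either makes the mean squared error explode in one round, or makes no progress in $K^{1-\epsilon}$ rounds (Theorem 8).
- **The exact exponent.** For the GHZ state, the upper and lower bounds match (Corollary 9).

Section II sets up the problem, and Section III describes the algorithms and earlier work. Section IV contains the theorems and their proofs. Section V applies them to the GHZ state.

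## II. Preliminaries

Let $\rho=U^\star U^{\star\dagger}$ have unit trace and rank $r$, with $U^\star\in\mathbb C^{d\times r}$ and smallest nonzero eigenvalue $\sigma_r$. All norms are Frobenius norms, and $\langle A,B\rangle=\mathrm{Tr}(A^\dagger B)$. For a uniformly random Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$ and any $d\times d$ matrix $A$,

$$\mathbb E[\mathrm{Tr}(PA)P]=\frac Ad,\qquad \mathbb E|\mathrm{Tr}(PA)|^2=\frac{\|A\|^2}d,\qquad \mathbb E[PAP]=\frac{\mathrm{Tr}A}{d}I. \tag{1}$$

**Assumption 1.** Each step on each machine draws an independent uniform Pauli string $P$ and receives $\mathrm{Tr}(P\rho)$ exactly.

The objective and its gradient are

$$g(U)=\tfrac14\|UU^\dagger-\rho\|^2,\qquad \nabla g(U)=(UU^\dagger-\rho)U.$$

By (1), $d\,\mathrm{Tr}(P(UU^\dagger-\rho))PU$ is an unbiased stochastic gradient. This is a favorable case of the problem in [1]: the data are homogeneous and noiseless, and the loss has condition number one as a function of $UU^\dagger$.

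As in [1], [3], we measure the error by $D(U,U^\star)=\min_Q\|U-U^\star Q\|$, where $Q$ ranges over the $r\times r$ unitary matrices.

Throughout, $K=d/h>1$, $m=\log_KM$, and

$$\theta(m)=\max_{k\in\{1,2,\dots\}}\frac{k-\frac12-m}{3^k-1},\qquad S(m)=\min\{m,\theta(m)\}. \tag{2}$$

The function $\theta$ is positive and decreasing, with $\theta(0)=\frac14$ and $\theta(\frac16)=\frac16$. The maximizing $k$ is bounded when $m$ is bounded. The graph of $S$ is the polygonal line through $(0,0)$ and the points $(j+3^{-j}/6,\ 3^{-j}/6)$, $j=0,1,2,\dots$

## III. Algorithms

**⋄ Stochastic Factored Gradient Descent (SFGD).** With the normalized step size $s=\eta d$, a *local run* from $U$ is

$$V_0=U,\qquad V_{t+1}=(I-c_tP_t)V_t,\qquad c_t=s\,\mathrm{Tr}\big(P_t(V_tV_t^\dagger-\rho)\big),\qquad 0\le t<h. \tag{3}$$

Cai et al. [4] prove local linear convergence of this recursion on one machine. They take $s$ at most of constant order, and need $O(d\log d)$ steps to halve the error for a pure state. To save a large factor in rounds, we must take $s\gg1$. A single step can then leave the region of local convergence.

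**⋄ Local SFGD.** The method of [1] is Algorithm 1 with $\gamma=1$. The server step size $\gamma$ is a standard device [13], which we include for comparison.

> **Algorithm 1.** Input: a warm start $U_0$. For each round $p=0,1,\dots$:
> 1. The server chooses $s\ge0$ and broadcasts it with $U_p$.
> 2. Each machine $i\in[M]$ performs the local run (3) from $U_p$ and returns $V_h^i$.
> 3. The server sets $U_{p+1}=U_p+\frac\gamma M\sum_{i=1}^M(V_h^i-U_p)$.

For globally smooth losses, Local SGD has well-developed upper and lower bounds [5]–[8], including for noiseless problems [10]. The upper bounds do not get worse as $M$ grows, and the benefit of larger batches saturates [9]. Agarwala [11] shows that more workers can slow down linear regression at a fixed *total* batch size. In our setting, every additional machine brings additional samples.

The closest precedent for our mechanism is the work of Hutzenthaler, Jentzen and Kloeden [12]. They show that rare, doubly exponentially growing Euler trajectories ruin multilevel Monte Carlo averages. Stabilizer states were used as hard instances for Pauli sampling by Gross [2]. We combine these two ideas, and compute the exponent of the probability of an exploding run.

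## IV. The Speedup of Local SFGD

For a local run, define

$$N_t=\|V_t\|^2,\qquad x_t=(1+s)(1+N_t),\qquad \tau=\min\{t\le h: x_t\ge\sqrt K\},$$

with $\min\emptyset=\infty$. We call $x_t$ the *load*. Informally, a sample of probability about $1/K$ per round cubes the load, and a load above $\sqrt K$ keeps growing by itself. This is the source of the powers $3^k$ in (2).

We write $\mathbb E_t$ for expectation given the run up to time $t$, and $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$. Constants $C$ and $C_k$ may change between lines, and $C_k$ depends only on $k$.

**Lemma 1.** *For every $U$, every $s\ge0$ and every integer $k\ge0$,*

$$\mathbb E[x_\tau;\tau\le h]\le C_kx_0^{3^k}K^{-k},\qquad \mathbb P(\tau\le h)\le C_kx_0^{3^k}K^{-k-1/2}. \tag{4}$$

*Moreover, $\mathbb E[x_t^{3/2};t<\tau]\le e^5x_0^{3/2}$ for all $t\le h$.*

*Proof.* We have $|c_t|\le s(1+N_t)$, and (1) gives $\mathbb E_tc_t^2\le s^2(1+N_t)^2/d$. Also,

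$$N_{t+1}=(1+c_t^2)N_t-2c_t\mathrm{Tr}(P_tV_tV_t^\dagger). \tag{5}$$

Put $Z_t=c_t^2+2|c_t\mathrm{Tr}(P_tV_tV_t^\dagger)|/(1+N_t)$. By (1) and Cauchy–Schwarz,

$$x_{t+1}\le x_t(1+Z_t),\qquad 0\le Z_t\le3x_t^2,\qquad \mathbb E_tZ_t\le3x_t^2/d.$$

For $t<\tau$, this gives $\mathbb E_tx_{t+1}\le(1+3/h)x_t$. Hence $\mathbb Ex_{h\wedge\tau}\le e^3x_0$. This proves the first bound for $k=0$. Since $3^k-1\ge2k$, it also proves it for every $k$ when $x_0\ge\sqrt K/2$.

Now assume the bound for $k$, and let $x_0<\sqrt K/2$. Let $\tau'\le\tau$ be the first time that $x_t\ge2x_0$. On $\{\tau'\le h\}$,

$$x_{\tau'}\le26x_0^3,\qquad x_{\tau'}\le2(x_{\tau'}-x_0)\le2\sum_{t<\tau'}x_tZ_t.$$

The second inequality gives $\mathbb E[x_{\tau'};\tau'\le h]\le48x_0^3/K$. Restarting the run at $\tau'$, we obtain

$$\mathbb E[x_\tau;\tau\le h]\le C_kK^{-k}\,\mathbb E[x_{\tau'}^{3^k};\tau'\le h]\le C_kK^{-k}(26x_0^3)^{3^k-1}\,\frac{48x_0^3}{K}.$$

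This is the bound for $k+1$. The probability bound follows because $x_\tau\ge\sqrt K$.

Finally, on $\{t+1<\tau\}$ we have $x_{t+1}^{3/2}\le x_t^{3/2}+\frac32K^{1/4}x_tZ_t$. For $t<\tau$, the right side has conditional mean at most $(1+\frac9{2h})x_t^{3/2}$. Iterating proves the last claim. ∎

We first show what Local SFGD achieves.

**Theorem 2 (Local linear convergence with large steps).** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold, let $s,\gamma>0$ be constant, and suppose that*

$$D(U_0,U^\star)\le\tfrac{\sqrt{\sigma_r}}{10},\qquad K^{-1/3}\le c_0\sigma_r,\qquad s\le K^{1/6},\qquad \gamma s\le c_0\sigma_r\min\{M,K\}.$$

*For all integers $R,k\ge1$, there is an event $\mathcal E$ on which $\max_{p\le R}\|U_p\|\le2$, such that*

$$\mathbb E[D^2(U_R,U^\star);\mathcal E]\le\Big(1-\frac{\gamma s\sigma_r}{2K}\Big)^RD^2(U_0,U^\star),$$

$$\mathbb P(\mathcal E^c)\le\frac{C\gamma s}{\sigma_rM}+C_kMR\,(1+s)^{3^k}K^{-k-1/2}. \tag{6}$$

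**Remark 1.** Take $\gamma=1$, $s\ge1$, fixed $\sigma_r$, and $R$ of order $K/s$. The first term of (6) is small if $s\ll M$. The second is small, for the best $k$, if $s\ll K^{\theta(m)}$. The latter condition becomes stricter as $M$ grows.

*Proof.* We begin with the moments of a stopped run.

**Lemma 3.** *Let $\|U\|\le2$ and $s\le K^{1/6}$. Put $\ell=\|UU^\dagger-\rho\|$ and $\Delta=V_{h\wedge\tau}-U$. Then*

$$\mathbb E\|\Delta\|^2\le\frac{Cs^2\ell^2}K,\qquad \Big\|\mathbb E\Delta+\frac sK\nabla g(U)\Big\|\le\frac{Cs\ell}{K^{4/3}}.$$

*Proof of Lemma 3.* Let $\Delta_t=V_{t\wedge\tau}-U$, and note that $\ell\le5$. For $t<\tau$ we have

$$\|V_tV_t^\dagger-\rho\|\le\ell+(2+\sqrt{N_t})\|\Delta_t\|,\qquad N_t\le8+2\|\Delta_t\|^2.$$

Therefore

$$\mathbb E_t\|V_{t+1}-V_t\|^2=\frac{s^2}dN_t\|V_tV_t^\dagger-\rho\|^2\le\frac{Cs^2\ell^2+Cx_t^2\|\Delta_t\|^2}d\le\frac{Cs^2\ell^2}d+\frac Ch\|\Delta_t\|^2.$$

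The conditional mean of this increment is $-\frac sd\nabla g(V_t)$, whose squared norm is at most $1/d$ times the left side. Splitting $\Delta_t$ into drift and martingale parts, and using $h\le d$, gives

$$\mathbb E\|\Delta_t\|^2\le4\sum_{u<t}\mathbb E\|\Delta_{u+1}-\Delta_u\|^2.$$

Grönwall's inequality now yields $\mathbb E\|\Delta_t\|^2\le Cs^2\ell^2/K$ for all $t\le h$.

For the mean, write

$$\mathbb E\Delta+\frac sK\nabla g(U)=\frac sd\sum_{t<h}\Big(\mathbb E[\nabla g(U)-\nabla g(V_t);t<\tau]+\mathbb P(\tau\le t)\nabla g(U)\Big).$$

For $t<\tau$ we have $\|\Delta_t\|\le3K^{1/4}$ and $\|\nabla g(U)-\nabla g(V_t)\|\le C(\|\Delta_t\|+\|\Delta_t\|^3)$. Also $\|\nabla g(U)\|\le2\ell$, and (4) with $k=0$ gives $\mathbb P(\tau\le h)\le CK^{-1/3}$. Each summand thus has norm at most

$$C\big(s\ell K^{-1/2}+s^2\ell^2K^{-3/4}+\ell K^{-1/3}\big)\le C\ell K^{-1/3}.\qquad ∎$$

Next we verify the local regularity inequality of [3] in the complex case. Let $W=U^\star Q$ attain $D=D(U,U^\star)\le\sqrt{\sigma_r}/5$. Put $H=U-W$ and $L=WH^\dagger+HW^\dagger$. Optimality of $Q$ makes $W^\dagger H$ Hermitian, so

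$$\|L\|^2=2\|WH^\dagger\|^2+2\|W^\dagger H\|^2\ge2\sigma_rD^2.$$

In particular, $3D^2\le\|L\|/2$, and

$$\mathrm{Re}\langle\nabla g(U),H\rangle=\tfrac12\langle L+HH^\dagger,L+2HH^\dagger\rangle\ge\tfrac14\|L\|^2\ge\tfrac12\sigma_rD^2. \tag{7}$$

Consider the auxiliary algorithm in which each machine returns $V_{h\wedge\tau}$. Let $D_p$ be its error, and let $T$ be the first $p$ with $D_p>\sqrt{\sigma_r}/5$. Put $a=\gamma s/K$.

For $p<T$, write the server's increment as $\gamma\mathbb E\Delta+\Xi_p$, with expectations conditional on the past. Here $\ell\le3D_p$, so Lemma 3 and independence give $\mathbb E\|\Xi_p\|^2\le bD_p^2$, where $b=Ca\gamma s/M$. By Lemma 3 and (7),

$$\|H+\gamma\mathbb E\Delta\|^2\le(1-a\sigma_r+CaK^{-1/3}+Ca^2)D_p^2.$$

For small $c_0$, it follows that $b\le a\sigma_r/4$ and

$$D_{p+1}^2\le(1-\tfrac34a\sigma_r)D_p^2+\chi_p+\|\Xi_p\|^2,\qquad \chi_p=2\,\mathrm{Re}\langle H+\gamma\mathbb E\Delta,\Xi_p\rangle.$$

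The variable $\chi_p$ is conditionally centered, and $\chi_p^2\le\sigma_r\|\Xi_p\|^2$. Taking full expectations,

$$\mathbb E[D_p^2;p<T]\le(1-a\sigma_r/2)^pD_0^2,\qquad \mathbb E\sum_{p<T}\|\Xi_p\|^2\le b/a.$$

If $T<\infty$, then $\sum_{p<T}(\chi_p+\|\Xi_p\|^2)\ge3\sigma_r/100$. By the inequalities of Doob and Markov, this has probability at most $Cb/(a\sigma_r)$.

Let $\mathcal E$ be the event that $T>R$ and no run in the first $R$ rounds has $\tau\le h$. On $\mathcal E$, the auxiliary and true algorithms agree. Before round $T$, every run starts with $x_0\le5(1+s)$. A union bound with (4) gives (6). ∎

We now show that the restriction $s\ll K^{\theta(m)}$ is real.

**Definition 1.** Let $q=2^\nu$. A state is *$q$-supported* if a Clifford unitary maps it to $\rho'\otimes|0\rangle\langle0|^{\otimes(n-\nu)}$ for some $\nu$-qubit state $\rho'$.

Every state is $d$-supported. A stabilizer state, such as the GHZ state, is $q$-supported for every power of two $q\le d$.

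**Theorem 4 (Lower bound for adaptive step sizes).** *Fix $m_0>0$ and $\epsilon,\omega\in(0,\frac14]$. There are $h_0,K_0,\delta>0$ with the following property. Let Assumption 1 hold, and let*

$$\gamma=1,\qquad h\ge h_0,\qquad K\ge K_0,\qquad m\le m_0,\qquad r\le K^\delta.$$

*Suppose that $\rho$ is $q$-supported for some $q\in[K,K^{1+\delta}]$. Then there is a start $U_0$ with $\omega\le D(U_0,U^\star)\le3\omega$ such that the following holds for every rule that chooses each round's step size from the past. With probability at least $1-K^{-\epsilon/8}$,*

$$D(U_p,U^\star)\ge D(U_0,U^\star)-K^{-\epsilon/8}$$

*for every $p\le K^{1-\theta(m)-\epsilon}$ such that $\max_{p'\le p}\|U_{p'}\|\le K^\delta$.*

**Remark 2.** The norm condition concerns only the server, and local iterates may be arbitrarily large. The theorem says nothing about what happens after the server's iterate exceeds $K^\delta$, which is far outside any region of local convergence.

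*Proof.* Write $\theta=\theta(m)$, and set

$$\zeta=\min\{\theta(m_0),\epsilon/6\},\qquad k_\zeta=\min\{k:3^k\zeta>\tfrac12+\zeta\},$$

$$A=m_0+k_\zeta+2,\qquad h_0=J=\Big\lceil\frac{3(2A+1)}{2\zeta}\Big\rceil,\qquad \Lambda=K^\delta.$$

We write $X\lesssim Y$ if $X\le\Lambda^CY$ for a constant $C$ depending only on $m_0$ and $\epsilon$. Finitely many such powers occur. We choose $\delta$ so small that each is at most $K^{\zeta/20}$, and then take $K_0$ large.

**Step 1: Reduction to $\nu$ qubits.** Clifford conjugation permutes the Pauli strings up to sign, and $c_tP_t$ does not depend on that sign. We may therefore assume that $\rho$ is supported on $\mathcal C=\mathbb C^q\otimes|0\rangle^{\otimes(n-\nu)}$.

Call a step *active* if the last $n-\nu$ factors of $P_t$ lie in $\{I,Z\}$. This has probability $q/d$. If the columns of $V_t$ lie in $\mathcal C$, an inactive step does nothing, and an active step is (3) with a uniform $\nu$-qubit Pauli string. Thus iterates that start in $\mathcal C$ remain there.

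For $0\le j\le\nu$, let $\phi_j=|+\rangle^{\otimes j}|0\rangle^{\otimes(n-j)}$. Call $U$ *multiscale* if its columns lie in $\mathcal C$, $\|U\|\le\Lambda$, and

$$|\phi_0^\dagger UU^\dagger\phi_j|\ge\Lambda^{-1},\qquad |\phi_0^\dagger(UU^\dagger-\rho)\phi_j|\ge\Lambda^{-1}\qquad(0\le j\le\nu). \tag{8}$$

These overlaps force Pauli coefficients to be present at every scale. To see this, identify $\mathcal C$ with $\mathbb C^q$. Let $\mathcal P_j$ be the set of the $2^jq$ strings on $\nu$ qubits whose last $\nu-j$ factors lie in $\{I,Z\}$. Define

$$\Gamma_j(X)=\frac{2^{j/2}}{|\mathcal P_j|}\sum_{P\in\mathcal P_j}|\mathrm{Tr}(PX)|.$$

This is a restricted version of the stabilizer norm [14]. It is a seminorm, and it is invariant under conjugation by Pauli strings.

**Lemma 5.** *For a nonzero Hermitian $X$ on $\mathbb C^q$, we have $|\phi_0^\dagger X\phi_j|\le\Gamma_j(X)\le\|X\|$. For a uniform $\nu$-qubit string $P$,*

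$$\mathbb P\Big(|\mathrm{Tr}(PX)|\ge\tfrac122^{-j/2}\Gamma_j(X)\Big)\ge\frac{2^j}{4q}\,\frac{\Gamma_j(X)^2}{\|X\|^2}. \tag{9}$$

*Proof of Lemma 5.* The number $|\phi_0^\dagger P\phi_j|$ equals $2^{-j/2}$ for $P\in\mathcal P_j$, and is zero otherwise. Expanding $X=q^{-1}\sum_P\mathrm{Tr}(PX)P$ gives the first inequality. By Parseval's identity, the mean of $\mathrm{Tr}(PX)^2$ over $\mathcal P_j$ is at most $2^{-j}\|X\|^2$. Cauchy–Schwarz then gives the second inequality. The Paley–Zygmund inequality on $\mathcal P_j$, a set of probability $2^j/q$, gives (9). ∎

**Step 2: Lemma 1 is nearly attained.** Suppose that $x_0\ge K^\zeta$ and $\|U\|\le\Lambda$, which imply $s\ge1$. Let $k\le k_\zeta$ be the least positive integer with $x_0^{3^k}>K^{1/2+\zeta}$. Define

$$\lambda=\begin{cases}x_0^{3^k}K^{-k-1/2}&\text{if }x_0<\sqrt K,\\ 1&\text{otherwise,}\end{cases}\qquad v_{\max}=\max_{t\le h}\|V_t\|.$$

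Then $\lambda\ge K^{-k_\zeta}$, and Lemma 1 gives $\mathbb P(\tau\le h)\lesssim\lambda$.

**Lemma 6.** *If $U$ is multiscale and $x_0\ge K^\zeta$, then $\mathbb P(v_{\max}\ge K^A)\gtrsim K^{-3\zeta}\lambda$.*

*Proof of Lemma 6.* Define target exponents by

$$\xi_0=\log_Kx_0,\qquad a_i=\min\{1,\max\{0,3\xi_i-\tfrac12-\zeta\}\},\qquad \xi_{i+1}=3\xi_i-a_i.$$

If $a_i=0$, then $\xi_{i+1}-\xi_i=2\xi_i$. If $0<a_i<1$, then $\xi_i<\frac12+\frac\zeta3$ and $\xi_{i+1}=\frac12+\zeta$. If $a_i=1$, then $\xi_i\ge\frac12+\frac\zeta3$. Since $\xi_0\ge\zeta$, in all cases

$$\xi_{i+1}-\xi_i=2\xi_i-a_i\ge2\zeta/3. \tag{10}$$

Since $q/d\ge1/h$, there are at least $J$ active steps with probability at least $\binom hJh^{-J}(1-1/h)^{h-J}\ge J^{-J}/e$. Condition on this event. For the rest of this proof, index the run by its active steps, and put $X_i=V_iV_i^\dagger$.

Say that step $i$ *succeeds* if the event in (9) occurs for $X=X_i-\rho$ and $j=\lfloor a_i\log_2K\rfloor$. We claim that, if the first $i\le J$ steps succeed, then for every $j$:

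1. $x_i\gtrsim K^{\xi_i}$ and $N_i\ge\Lambda^{-1}$;
2. $\Gamma_j(X_i/N_i)\ge\Lambda^{-3}-iK^{-\zeta/5}$;
3. $\Gamma_j(X_i-\rho)\ge\Lambda^{-4}(1+N_i)$.

For $i=0$, these follow from (8) and Lemma 5. Assume them for some $i<J$. By property 3 and $\|X_i-\rho\|\le1+N_i$, step $i$ succeeds with conditional probability $\gtrsim K^{a_i-1}$.

On success, $|c_i|\gtrsim x_iK^{-a_i/2}$, so $|c_i|\ge K^{\zeta/4}$ by (10). Consequently,

$$N_{i+1}\ge c_i^2N_i/4\ge\Lambda^4,\qquad x_{i+1}\gtrsim c_i^2x_i\gtrsim x_i^3K^{-a_i}\gtrsim K^{\xi_{i+1}}.$$

This is property 1. The normalization of $V_{i+1}$ is within $2/|c_i|$ of $\pm P_iV_i/\|V_i\|$. Hence

$$\|X_{i+1}/N_{i+1}-P_iX_iP_i/N_i\|\le4/|c_i|\le K^{-\zeta/5}.$$

Pauli invariance and $\Gamma_j\le\|\cdot\|$ give property 2. Property 3 follows from $\Gamma_j(X_{i+1}-\rho)\ge\frac12\Lambda^{-3}N_{i+1}-1$ and $N_{i+1}\ge\Lambda^4$. This proves the claim.

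After $J$ successes, (10) gives $1+N_J\ge x_J/x_0\gtrsim K^{2A+1}$, so $v_{\max}\ge K^A$. All $J$ steps succeed with probability $\gtrsim K^{-\sum_{i<J}(1-a_i)}$. By the choice of $k$, we have $a_i=0$ for $i\le k-2$ and $a_i=1$ for $i\ge k$. Thus

$$\sum_{i<J}(1-a_i)\le k-1+\max\{0,\tfrac32+\zeta-3^k\xi_0\}.$$

If $\xi_0\ge\frac12$, then $k=1$ and this is at most $\zeta$. Otherwise $3^k\xi_0\le\frac32+3\zeta$, and it is at most $k+\frac12-3^k\xi_0+3\zeta$. Both cases give the lemma. ∎

**Step 3: Large runs do not cancel.** We first check that a large iterate stays large. Suppose that $s\ge1$ and $N_t\ge4$. Substituting $\mathrm{Tr}(P_tV_tV_t^\dagger)=c_t/s+\mathrm{Tr}(P_t\rho)$ into (5) gives

$$N_{t+1}\ge N_t+\tfrac12c_t^2N_t-2|c_t|\ge N_t-2/N_t.$$

So an active step lowers $N_t^2$ by at most $4$. It follows that

$$\|V_t\|\ge K^{1/4}\text{ and at most }\sqrt K\text{ active steps remain}\quad\Longrightarrow\quad\|V_h\|\ge\tfrac12\|V_t\|. \tag{11}$$

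After any stopping time, more than $\sqrt K$ active steps remain with conditional probability at most $\Lambda/\sqrt K$, by Markov's inequality.

Let $\Pi$ be the orthogonal projector onto the span of the $\phi_j$ and the columns of $U^\star$. Then $\mathrm{Tr}\,\Pi\le2\Lambda$. By (1) and Cauchy–Schwarz,

$$\mathbb E_t\|\Pi(V_{t+1}-V_t)\|\le\frac sd\sqrt{\mathrm{Tr}\,\Pi}\,(1+N_t)^{3/2}.$$

For $\|U\|\le\Lambda$ and any $s\ge0$, the last part of Lemma 1 therefore gives

$$\mathbb E\|\Pi(V_{h\wedge\tau}-U)\|\lesssim\frac{x_0}K\mathbf 1\{x_0<\sqrt K\}. \tag{12}$$

Put $B=MK^{1/4}\le K^A$, and call a run *large* if $v_{\max}\ge B$.

**Lemma 7.** *If $U$ is multiscale and $x_0\ge K^\theta$, then for every fixed $w\in\mathbb C^{d\times r}$,*

$$\mathbb P(\text{large},\ \|V_h-w\|\le M\Lambda)\lesssim\lambda K^{-1/4}, \tag{13}$$

$$\mathbb E[\|\Pi(V_h-V_{h\wedge\tau})\|;\text{ not large}]\lesssim M\lambda K^{-1/4}. \tag{14}$$

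*Proof of Lemma 7.* Put $G_t=P_tV_t/\|V_t\|$ if step $t$ is active and $V_t\ne0$, and $G_t=0$ otherwise. The increment $V_{t+1}-V_t$ is $G_t$ times a real number of modulus at most $2v_{\max}$.

For a fixed $W$ of unit norm, (1) and Cauchy–Schwarz give $\mathbb E_t|\langle W,G_t\rangle|\le\sqrt q/d$ and $\mathbb E_t\|\Pi G_t\|\le\sqrt{q\,\mathrm{Tr}\,\Pi}/d$. Since $\mathbb P(\tau\le h)\lesssim\lambda$,

$$\mathbb E\sum_{\tau\le t<h}\big(|\langle W,G_t\rangle|+\|\Pi G_t\|\big)\lesssim\lambda K^{-1/2}. \tag{15}$$

Multiplying by $2B$ proves (14).

For (13), note that a large run has $\tau\le h$ and attains $v_{\max}$ at or after $\tau$. We discard two events.

- More than $\sqrt K$ active steps remain at $\tau$. This has probability $\lesssim\lambda K^{-1/2}$.
- $\|V_\tau\|>B/8$. This is impossible if $x_0\ge\sqrt K$, because then $\tau=0$. Otherwise, by (4), its probability is at most
$$\frac{64\,\mathbb E[x_\tau;\tau\le h]}{(1+s)B^2}\lesssim\lambda K^{-\theta-2m}\le\lambda K^{-1/4}.$$
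Here we used $1+s\gtrsim K^\theta$ and $\theta\ge\frac14-\frac m2$.

On the rest of the event in (13), we have $\|V_h\|\ge v_{\max}/2$ by (11). Since $M\Lambda\le B/16$, this forces $w\ne0$. With $W=w/\|w\|$,

$$|\langle W,V_h-V_\tau\rangle|\ge\|V_h\|-2M\Lambda-B/8\ge v_{\max}/4.$$

Hence $\sum_{\tau\le t<h}|\langle W,G_t\rangle|\ge\frac18$. Markov's inequality and (15) complete the proof. ∎

**Step 4: One round.** Let $U$ be multiscale, let $U^+$ be the next server iterate, and put

$$Y=\min\{1,\|\Pi(U^+-U)\|\}\cdot\mathbf 1\{\|U^+\|\le\Lambda\}.$$

We show that, for every $s\ge0$,

$$\mathbb EY\lesssim K^{\theta-1+\epsilon/2}+K^{-\epsilon/2}\,\mathbb P(\|U^+\|>\Lambda). \tag{16}$$

In words, any faster movement comes with a much larger chance of leaving the ball.

Applying (4) with a maximizer $k$ in (2) gives

$$M\,\mathbb P(\tau\le h)\le Cx_0/K\qquad\text{whenever }x_0\le5K^\theta, \tag{17}$$

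where $C$ depends only on $m_0$. If $x_0\le K^\theta$, then (12) and (17) prove (16).

Suppose now that $x_0>K^\theta$. Let $\pi$ be the probability that a run is large, and let $\mathcal L$ be the set of machines with large runs. Lemma 6 gives $\pi\gtrsim K^{-\epsilon/2}\lambda$.

Condition on a nonempty value of $\mathcal L$, and on all runs except that of one machine in $\mathcal L$. Then $\|U^+\|\le\Lambda$ requires that machine's output to lie in a fixed ball of radius $M\Lambda$. By (13),

$$\mathbb P(\|U^+\|\le\Lambda\mid\mathcal L\ne\emptyset)\lesssim\lambda K^{-1/4}/\pi\lesssim K^{-\epsilon/2}.$$

Hence

$$\mathbb P(\mathcal L\ne\emptyset)\le2\,\mathbb P(\|U^+\|>\Lambda),\qquad \mathbb E[Y;\mathcal L\ne\emptyset]\lesssim K^{-\epsilon/2}\,\mathbb P(\mathcal L\ne\emptyset). \tag{18}$$

If $K^{\theta+\epsilon/2}\le x_0<\sqrt K$, then (2) gives

$$\frac{M\lambda K}{x_0}=Mx_0^{3^k-1}K^{1/2-k}\ge K^\epsilon.$$

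So the right side of (12) is always at most $K^{\theta-1+\epsilon/2}+M\lambda K^{-\epsilon}$. Using also (14) and the independence of the machines,

$$\begin{aligned}\mathbb E[Y;\mathcal L=\emptyset]&\le(1-\pi)^{M-1}\,\mathbb E[\|\Pi(V_h-U)\|;\text{ not large}]\\&\lesssim K^{\theta-1+\epsilon/2}+K^{-\epsilon/2}M\pi(1-\pi)^{M-1}.\end{aligned}$$

Since $M\pi(1-\pi)^{M-1}=\mathbb P(|\mathcal L|=1)$, this and (18) prove (16).

**Step 5: The start, and all rounds.** Let $v=\sum_j\phi_j/\|\sum_j\phi_j\|$, and let $e_1$ be the first basis vector of $\mathbb C^r$. Consider

$$U_0=(1+2\omega)U^\star+z\,ve_1^\dagger,\qquad z\in[0,\omega].$$

Then $\omega\le\|U_0\|-1\le D(U_0,U^\star)\le3\omega$, and $\Pi U_0=U_0$.

The $2(\nu+1)$ expressions inside the moduli in (8) are quadratic polynomials in $z$. Their leading coefficients $(\phi_0^\dagger v)(v^\dagger\phi_j)$ are at least $(\nu+1)^{-2}$, because the $\phi_j$ have nonnegative entries. They have at most $4(\nu+1)$ complex roots in total. We can thus choose $z\in[0,\omega]$ at distance at least $\omega/(10(\nu+1))$ from every root. Since $\nu\le2\log_2K$, all the moduli are then at least

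$$\frac{\omega^2}{100(\nu+1)^4}\ge\frac2\Lambda.$$

The expressions in (8) depend on $U$ only through $\Pi U$. Therefore any $U$ with columns in $\mathcal C$, $\|U\|\le\Lambda$ and $\|\Pi U-U_0\|\le K^{-\epsilon/8}$ is multiscale.

Let $T$ be the first $p$ for which $U_p$ is not multiscale. Put $R=\lfloor K^{1-\theta-\epsilon}\rfloor$ and $\Sigma=\sum_{p<R\wedge T}Y_p$, where $Y_p$ is the variable $Y$ of round $p$. At most one $p<T$ has $\|U_{p+1}\|>\Lambda$. Summing (16) thus gives $\mathbb E\Sigma\lesssim K^{-\epsilon/2}$, so $\mathbb E\Sigma\le K^{-\epsilon/4}$.

With probability at least $1-K^{-\epsilon/8}$, we have $\Sigma\le K^{-\epsilon/8}$. On this event, induction on $p\le R$ shows that $\|\Pi U_p-U_0\|\le\Sigma$ and that $U_p$ is multiscale, for as long as the server's norm has not exceeded $\Lambda$. Since $\Pi U^\star=U^\star$,

$$D(U_p,U^\star)\ge D(\Pi U_p,U^\star)\ge D(U_0,U^\star)-K^{-\epsilon/8}.\qquad ∎$$

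The guarantees in [1] are stated in mean square, where rare runs cannot be discarded. For that criterion we obtain a stronger bound, with no condition on the norm of the iterates.

**Theorem 8 (No polynomial speedup in mean square).** *In the setting of Theorem 4, and from the same $U_0$, every constant step size satisfies at least one of the following:*

1. $\mathbb E\,D^2(U_1,U^\star)\ge K$.
2. *With probability at least $1-K^{-\epsilon/8}$, we have $\|U_p-U_0\|\le K^{-\epsilon/8}$ for all $p\le K^{1-\epsilon}$.*

**Remark 3.** Suppose that a constant step size gives $\mathbb E\,D^2(U_p,U^\star)\le((1-a)^p+\frac12)D^2(U_0,U^\star)$ for all $p$, with $a\in(0,1)$. For large $K$, Theorem 8 forces $a\le K^{\epsilon-1}$, for every $M\le K^{m_0}$. This does not contradict [1], whose bounded-gradient assumption fails here. It shows how far a bound of that form can be improved for QST.

*Proof.* Let $x_0$ be the load at the start of the first round.

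If $x_0\ge K^\zeta$, Lemma 6 gives $\mathbb P(v_{\max}\ge K^A)\ge K^{-k_\zeta-1}$. Apply (11) at the first time the norm reaches $K^A$. With conditional probability at least $\frac12$, we get $\|V_h\|\ge K^A/2$. As $U_1$ is an average of independent copies of $V_h$,

$$\mathbb E\|U_1\|^2\ge\frac{\mathbb E\|V_h\|^2}M\ge\tfrac18K^{2A-k_\zeta-1-m_0}\ge\tfrac18K^2.$$

The first alternative follows from $D^2(U_1,U^\star)\ge\frac12\|U_1\|^2-1$.

If $x_0<K^\zeta$, then $s\le K^{\epsilon/6}$. Run the auxiliary algorithm from the proof of Theorem 2 for $\lfloor K^{1-\epsilon}\rfloor$ rounds, halting if the server's norm exceeds $2$. Every run starts with load at most $5K^\zeta$. By (17), the probability that any run has $\tau\le h$ is at most $CK^{-5\epsilon/6}$.

By Lemma 3, the total drift is at most $CK^{-5\epsilon/6}$, and the martingale part has second moment at most $CK^{-2\epsilon/3}$. Doob's inequality bounds the probability of moving more than $K^{-\epsilon/8}$ by $CK^{-5\epsilon/12}$. Outside these two events, the auxiliary algorithm never halts, because $\|U_0\|\le\frac74$, and it agrees with the true one. This gives the second alternative. ∎

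## V. Results for the GHZ State

Let $U^\star=(|0\rangle^{\otimes n}+|1\rangle^{\otimes n})/\sqrt2$ and $\gamma=1$. Let $R^\star$ be the least $R$ for which some rule for the per-round step sizes has the following property. From every $U_0$ with $D(U_0,U^\star)\le\frac1{10}$, with probability at least $\frac12$,

$$D(U_R,U^\star)\le\tfrac12D(U_0,U^\star)\qquad\text{and}\qquad\max_{p\le R}\|U_p\|\le2. \tag{19}$$

**Corollary 9.** *Let Assumption 1 hold. If $h\to\infty$ and $K\to\infty$ with $m$ bounded, then $R^\star=K^{1-S(m)+o(1)}$. A constant step size attains this exponent.*

*Proof.* Let $m\le m_0$, and fix $0<\epsilon<\theta(m_0)$.

For the upper bound, apply Theorem 2 with $s=K^{S(m)-\epsilon}$ and $R=\lceil10K/s\rceil$. The first term of (6) is $O(K^{-\epsilon})$. If $s\ge1$, the second is $O(K^{-2\epsilon})$ for a maximizer $k$ in (2). If $s<1$, then $s=MK^{-\epsilon}$, and the second term is $O(K^{\epsilon-1/2})$ for $k=1$. By Markov's inequality, (19) fails with probability at most $4e^{-5}+o(1)$.

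For the lower bound, apply Theorem 4 with $\omega=\frac1{30}$ and with $q$ the least power of two that is at least $K$. This gives $R^\star\ge K^{1-\theta(m)-\epsilon}$.

Finally, use Step 1 with $q=2$, and start in $\mathcal C$ at distance $\frac1{10}$ from $U^\star$. Each step is active with probability $2/d$, so $\mathbb P(U_R\ne U_0)\le2MR/K$. Hence $R^\star\ge K^{1-m}/4$. ∎

**Remark 4 (A server step size removes the obstruction).** Take $s=1$ and $\gamma=c\min\{M,K\}$ for a small absolute constant $c$. Theorem 2 with $k>m_0+2$ gives (19) in $O(1+K/M)$ rounds, for large $K$. The table compares the two proved rates, omitting factors $K^{o(1)}$.

| Machines $M$ | $1$ | $K^{1/6}$ | $K^{1/2}$ | $K$ | $K^2$ |
|---|---|---|---|---|---|
| Local SFGD, optimal rounds | $K$ | $K^{5/6}$ | $K^{7/8}$ | $K^{15/16}$ | $K^{51/52}$ |
| With a server step size, sufficient rounds | $K$ | $K^{5/6}$ | $K^{1/2}$ | $1$ | $1$ |

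**Remark 5 (Projection does not).** Keep $\gamma=1$, and project every local iterate onto the ball of radius $b\ge\|U_0\|$. From the last start in the proof above, a machine moves with probability at most $2/K$ per round, and by at most $2b$. Thus $\mathbb E\|U_R-U_0\|\le4bR/K$ for all step sizes. A bounded radius prevents explosions, but leaves $\Omega(K)$ rounds for every $M$.

## VI. Conclusion and Future Work

With exact Pauli data and single-sample steps, the worst-case local speedup of Local SFGD on the GHZ state peaks at $(d/h)^{1/6+o(1)}$, for growing $h$ and polynomially many machines. A speedup requires large local steps. More machines make it more likely that one of them draws a sequence of samples that turns those steps into an explosion.

Our lower bound does not cover very small $h$, minibatches, step sizes that vary within a round, or recovery after the server's iterate has left the ball of radius $K^\delta$. Its starting point is adversarial, so the exponent for typical starts, and the effect of shot noise, also remain open.
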